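# Random Spanning Trees and the Low Frequencies of Weighted Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fast way to predict the labels of a weighted graph is to replace the graph by one random spanning tree. We determine what survives this replacement. Let $\lambda_1,\dots,\lambda_n$ be the Laplacian eigenvalues and let $D(q)=\sum_i \big(q/(q+\lambda_i)\big)^2$. On every weighted graph, cutting $O(D(q))$ edges of the tree suffices to represent, to any fixed accuracy, a bounded signal whose frequencies lie below $q$. On every vertex-transitive graph we prove a matching lower bound for each individual signal. The number of cuts can be constant even when the expected cutsize of the tree, which governs earlier analyses, is polynomial in $n$. As a consequence, a linear-time estimator that sees only a depth-first order of the tree attains the standard risk bound of optimally tuned Laplacian smoothing, on every graph and up to logarithmic factors. We also obtain bounds for nearest neighbor prediction from few labels and for signals with jumps.

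## 1 Introduction

Many learning tasks come with a weighted graph whose nodes are the data and whose weights express similarity. Methods based on the graph Laplacian use all of the edges. They are understood through the spectrum: they keep the low frequencies of a signal and suppress the rest.

Cesa-Bianchi, Gentile, Vitale and Zappella [7] took a much more drastic approach. Their algorithm WTA draws one random spanning tree, lists its nodes in depth-first order, and applies a nearest neighbor rule to the list. When all nodes are predicted in adversarial order, they showed that the number of mistakes is governed, up to logarithmic factors, by the expected number of tree edges joining different labels.

Their experiments, however, use small random training sets and compare the tree with Laplacian methods. In that setting the expected cutsize says little. On a three-dimensional torus of side $\ell$ split into two halves, it gives no guarantee until about $\ell^2$ labels have been seen. For a smooth real-valued signal it is typically $n-1$. The paper [7] ends by asking for a more natural and robust notion of regularity. Behind these issues lies one question: what does a random spanning tree remember about its graph?

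We show that it remembers the low frequencies, and we find the number of cuts needed to recover them. Let $A_k(f)$ be the expected squared error of the best approximation to $f\in[-1,1]^n$ that changes value on at most $k$ tree edges. Let $B_q(f)$ be the optimal value of Laplacian regularization with cutoff frequency $q$. Our first two theorems state that
$$
B_q(f)-8\chi n\sqrt{k/D(q)}\;\le\;A_k(f)\;\le\;B_q(f)+Cn\sqrt{D(q)/k}.
$$
Here $C$ is universal, and $\chi$ is a homogeneity ratio equal to $1$ on vertex-transitive graphs. Thus a random spanning tree with $k$ cuts acts as a low-pass filter whose cutoff solves $D(q)=k$. In the torus example, a number of cuts and labels independent of $\ell$ is enough for any fixed accuracy.

A third result removes the additive error from the upper bound, at a logarithmic cost. Since $D(q)$ is exactly the variance of Laplacian smoothing under unit noise, this puts the tree on a par with that method on every weighted graph.

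Section 2 discusses earlier work. Section 3 proves the lower bound, and Section 4 states the upper bounds. Section 5 applies them to prediction, Section 6 treats signals with jumps, and Section 7 lists open questions. The remaining proofs are in Appendix A.

### 1.1 Preliminaries and Basic Notation

Let $G=(V,E,W)$ be a connected undirected graph with $n\ge2$ nodes and weights $w_e>0$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. We write
$$\mathcal E(f)=f^\top Lf=\sum_{(u,v)\in E}w_{uv}\big(f(u)-f(v)\big)^2,$$
and $r_e$ for the effective resistance across the edge $e$. Norms are Euclidean unless marked otherwise. The letter $C$ denotes universal constants.

The random spanning tree $T$ is drawn with probability proportional to the product of its weights, so that $\mathbb P(e\in T)=w_er_e$. For $g\in\mathbb R^V$, the cutsize $\Phi_T(g)$ counts the edges of $T$ at whose ends $g$ differs. Define
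$$A_k(f)=\mathbb E\min\big\{\|f-g\|^2:\Phi_T(g)\le k\big\}.$$

For $q>0$, Laplacian smoothing is the matrix $S_q=q(qI+L)^{-1}$. Put
$$
B_q(f)=f^\top(I-S_q)f=\min_h\big\{\|f-h\|^2+\mathcal E(h)/q\big\}.
$$
The minimizer is $h=S_qf$. The quantity $B_q(f)$ weights frequency $\lambda$ by $\lambda/(q+\lambda)$, so it measures the part of $f$ above $q$. Finally, put
$$
\nu_q(v)=(S_q^2)_{vv},\qquad D(q)=\sum_v\nu_q(v)\in[1,n],\qquad \chi(q)=\frac{D(q)}{n\min_v\nu_q(v)}.
$$

**Walks.** The walk $Y$ jumps from $u$ to $v$ at rate $w_{uv}$. It is reversible with respect to counting measure. We write $\mathbb E_V=\sum_v\mathbb E_v$, and $\tau_U$ for the hitting time of a set $U$.

For $\Omega\subseteq V$ and $p>0$, let $K_\Omega=p(pI+L_\Omega)^{-1}$, where $L_\Omega$ is the principal submatrix of $L$ on $\Omega$. Stop the walk when it leaves $\Omega$ or when an independent exponential clock of rate $p$ rings. Let $\Lambda(z)$ be $p$ times the time it has spent at $z$. The Markov property gives
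$$
\mathbb E_x\Lambda(z)=K_\Omega(x,z),\qquad \mathbb E_x\big[\Lambda(z)\Lambda(z')\big]=\big(K_\Omega(x,z)+K_\Omega(x,z')\big)K_\Omega(z,z').\tag{1}
$$
The matrix $K_\Omega$ is symmetric, substochastic, and entrywise increasing in $\Omega$. Moreover, $K_V=S_p$ is stochastic.

**Trees.** We use three classical facts; see [17, Chapter 4].

* *Wilson's algorithm* [28]. Start from a single node. Repeatedly pick any node, run a walk from it until it hits the current tree, and add its loop erasure. The result has the law of $T$.
* *The first-entrance tree* [1, 4]. Run a walk from any node, and keep the edge through which each other node is first entered. The result has the law of $T$.
* *Monotonicity* [10]. Raise the weights of a set $J$ of edges, possibly from zero. The old and new trees can be coupled so that, outside $J$, the new tree is contained in the old one.

Let $G^q$ be $G$ with an extra node $o$ joined to every node by an edge of weight $q$. Deleting $o$ from its random spanning tree leaves a forest $F$. By monotonicity we may assume $F\subseteq T$.

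Given $F$, the neighbor of $o$ in each component is uniform. By Wilson's algorithm, that neighbor in the component of $v$ has law $S_q(v,\cdot)$. Hence the orthogonal projection $\Pi_F$ that averages over components has mean $S_q$ (see [2, 25]), and
$$
\mathbb E\|f-\Pi_Ff\|^2=B_q(f).\tag{2}
$$

## 2 Related Work

Depth-first linearization was introduced for graph prediction by Herbster, Lever and Pontil [13], and random spanning trees by Cesa-Bianchi, Gentile and Vitale [6]. Following their combination in [7], such trees have been used for switching labelings [14], detection [27], and piecewise constant estimation [9]. These analyses control the tree through the edge probabilities $w_er_e$. The DFS fused lasso [21] is analyzed through total variation and allows any spanning tree.

The closest earlier notion to $A_k$ is the robust cutsize of [7]. It is the minimum over labelings $y'$ of $\mathbb E\,\Phi_T(y')$ plus the Hamming distance from $y$ to $y'$. There $y'$ is chosen before the tree is drawn, whereas our approximant is chosen afterwards. Section 4 shows that the order of these choices can change the number of cuts by a polynomial factor.

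The forest $F$ was studied by Avena and Gaudillière [2] and used for Laplacian smoothing by Pilavcı et al. [25]. It has $\operatorname{tr}S_q$ components on average, so (2) and monotonicity already give error $B_q(f)$ with that many cuts. Our upper bounds replace $\operatorname{tr}S_q$ by $D(q)=\operatorname{tr}S_q^2$. On high-dimensional tori this replaces $qn$ by $q^2n$, and our lower bound shows that no further gain is possible there.

The role of dimension four for spanning trees goes back to Pemantle [22]; see also [3, 16]. Peres and Revelle [23] and Michaeli, Nachmias and Shalev [20] compare $T$ with $F$ under mixing, degree and escape assumptions. Peres et al. [24] relate intersections of walks on transitive graphs to $\sum_{i>1}\lambda_i^{-2}$. Our upper bounds make no assumption on the graph. They borrow the exchange argument of Lyons, Peres and Schramm [18] and the forward–backward martingales of Lyons and Zheng [19]. They also shift the first-entrance construction in time, as in [1, 15].

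In statistics, dimension four arises as the point at which Laplacian smoothing stops attaining the minimax Sobolev rate [12, 26]. Our results trace both thresholds to the same quantity $D(q)$.

## 3 A General Lower Bound

**Theorem 1.** *For every weighted graph, $f\in[-1,1]^V$, $q>0$ and integer $k\ge1$,*
$$A_k(f)\ge B_q(f)-8\chi(q)\,n\sqrt{k/D(q)}.$$

*Proof.* Couple $F\subseteq T$. If $\Phi_T(g)\le k$, then $g$ is constant on all but at most $k$ components of $F$. On a component where $g$ is constant, its error is at least that of $\Pi_Ff$. On any component $H$, the error of $\Pi_Ff$ is at most $|H|$. By Cauchy–Schwarz,
$$\|f-g\|^2\ge\|f-\Pi_Ff\|^2-\Big(k\sum_H|H|^2\Big)^{1/2}.$$
By (2) and Jensen's inequality, it suffices to show that $\mathbb E\sum_H|H|^2\le64\chi(q)^2n^2/D(q)$.

Take two independent walks $Y,\tilde Y$, each killed at rate $q$, under the measure $\mathbb M=\sum_{u,v}\mathbb P_u\otimes\mathbb P_v$. By Wilson's algorithm rooted at $o$,
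$$\mathbb E\sum_H|H|^2\le\mathbb M(\text{the two ranges meet}).$$
Let $N=\sum_z\Lambda(z)\tilde\Lambda(z)$. Formula (1), with $\Omega=V$ and $p=q$, gives $\mathbb M[N^2]=\sum_{z,z'}\big(2S_q(z,z')\big)^2=4D(q)$.

Let $N_{s,t}$ be the conditional expectation of $N$ given the first walk up to time $s$ and the second up to time $t$. Doob's inequality, applied in each parameter in turn [5], gives
$$\mathbb M\Big[\sup_{s,t\in\mathbb Q_+}N_{s,t}^2\Big]\le16\,\mathbb M[N^2]=64D(q).$$
If the ranges meet, then $Y_s=\tilde Y_t=z$ for some node $z$ and rational $s,t$. Counting only later visits gives $N_{s,t}\ge\sum_{z'}S_q(z,z')^2=\nu_q(z)$. The meeting event therefore has measure at most $64D(q)/\min_z\nu_q(z)^2=64\chi(q)^2n^2/D(q)$. ∎

Some dependence on homogeneity is necessary. Take a path with very heavy edges on its first half and very light edges on its second. Let $f$ equal $1$ and $-1$ on the first two quarters, and $0$ elsewhere. Then $A_2(f)=0$, while $B_1(f)$ and $D(1)$ are both about $n/2$.

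## 4 Approximation on a Random Spanning Tree

The matching upper bound needs no homogeneity.

**Theorem 2.** *For every weighted graph, $f\in[-1,1]^V$, $q>0$ and integer $k\ge1$,*
$$A_k(f)\le B_q(f)+Cn\sqrt{D(q)/k}.$$

The proof shows that $O(D(q))$ components of $F$ contain most of the nodes. To find them, we run Wilson's algorithm from nodes sampled proportionally to $\nu_q$, and track how fast hitting times fall. The two theorems immediately give the following.

**Corollary 3.** *Let $f\in[-1,1]^V$ and $0<\varepsilon<1$. Let $k_\varepsilon$ be the least $k\ge1$ with $A_k(f)\le\varepsilon n$.*

1. *If $B_q(f)\le\varepsilon n/2$, then $k_\varepsilon\le C\varepsilon^{-2}D(q)$.*
2. *If $G$ is vertex-transitive and $B_q(f)\ge2\varepsilon n$, then $k_\varepsilon\ge\varepsilon^2D(q)/64$.*

Consider the torus $\mathbb Z_\ell^d$, with $d$ fixed and $\ell$ even. Its eigenvalues are of order $|j|^2/\ell^2$, for integer vectors $j\in(-\ell/2,\ell/2]^d$. Summing over them gives the first row of the table below.

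Let $y$ be $+1$ on one half of the torus and $-1$ on the other, according to the first coordinate. Linear interpolation across slabs of width $q^{-1/2}$ gives $B_q(y)=O\big(n/(\ell\sqrt q)\big)$. Since $y$ has mean zero, $B_q(y)\ge n/2$ at $q=\ell^{-2}\le\lambda_2$. Corollary 3 then gives the second row, for any fixed $\varepsilon\le1/4$.

| Order of magnitude | $d\le3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|
| $D(q)$, for $\ell^{-2}\le q\le1$ | $q^{d/2}n$ | $q^2n\ln(2/q)$ | $q^2n$ |
| $k_\varepsilon$ for $y$ | $1$ | $\ln\ell$ | $\ell^{d-4}$ |
| $\mathbb E\,\Phi_T(y)$ | $\ell^{d-1}$ | $\ell^3$ | $\ell^{d-1}$ |

By the isoperimetric inequality, every fixed labeling that differs from $y$ on at most $n/4$ nodes also has expected cutsize $\Omega(\ell^{d-1})$. The gain therefore comes from letting the approximant depend on the tree.

### 4.1 Small Errors

The additive term in Theorem 2 is too large for sharp statistical rates. Removing it requires more information about $T$.

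For $X\subseteq V$, let $T_X$ be the smallest subtree of $T$ containing $X$. The *landmarks* are the nodes of $X$ together with the nodes of degree at least three in $T_X$. There are fewer than $2|X|$ of them.

**Theorem 4.** *For every weighted graph and $q>0$ there is a set $X$ of at most $CD(q)\ln n$ nodes with the following property. Start a walk at $v$, and let $T$ be its first-entrance tree. Let $\delta_v$ be the probability that the walk visits no landmark by time $t=C(\ln n)^2/q$. Then $\sum_v\delta_v\le1/n$.*

A fixed set of this size could not play the role of the landmarks. On a high-dimensional torus, a walk of duration about $1/q$ from a uniform node rarely finds any of $q^2n$ prescribed nodes. The landmarks are found because the walk creates them: by touching separate branches of the tree that its own future will build, it produces a branch point.

The nodes visited by time $t$ form a subtree of $T$, on which a smooth signal varies little. This leads to a purely multiplicative bound.

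**Theorem 5.** *For every weighted graph, $f\in\mathbb R^V$ and $q>0$, there is a random function $g$, defined jointly with $T$, such that*
$$\mathbb E\,\Phi_T(g)\le CD(q)\ln n,\qquad \mathbb E\|f-g\|^2\le C(\ln n)^2B_q(f).$$

## 5 Predicting a Weighted Graph

Draw $T$ and list its nodes in the order of their first visits in a depth-first traversal. We consider two algorithms that use only this list. Both run in time $O(n)$ once the tree is drawn, and neither has to choose $q$.

*Nearest neighbor.* Each label of $y\in\{-1,+1\}^V$ is revealed independently with probability $\rho$. Every node copies the revealed label nearest to it in the list, with ties broken to the left. If no label is revealed, it predicts $+1$. This is the variant called NWWTA+RST in [7].

*Haar thresholding.* We observe $f$ plus independent Gaussian noise of known variance $\sigma^2$ at each node. Halving the list recursively, as evenly as possible, defines an orthonormal Haar basis. The estimate $\hat f$ soft-thresholds the observed coefficients at $\sigma\sqrt{2\ln n}$.

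**Lemma 6.** *Fix $T$ and any $g\in\mathbb R^V$. The expected number of errors of the nearest neighbor rule is at most*
$$3\|y-g\|^2+\big(4\Phi_T(g)+1\big)/\rho.$$
*The risk $\mathbb E\|\hat f-f\|^2$ of Haar thresholding is at most*
$$(2\ln n+1)\Big(\|f-g\|^2+2\sigma^2\big(1+\lceil\log_2n\rceil\,\Phi_T(g)\big)\Big).$$

**Theorem 7.** *Let $m=\rho n\ge1$. On every weighted graph and for all $q>0$, the expected fraction of nodes mislabeled by the nearest neighbor rule is at most*
$$\min\left\{\frac{3B_q(y)}n+C\Big(\frac{D(q)}m\Big)^{1/3},\ \ C(\ln n)^2\Big(\frac{B_q(y)}n+\frac{D(q)}m\Big)\right\}.$$

For the split torus, the second row of the table thus also bounds the number of labels needed for any fixed accuracy.

**Theorem 8.** *On every weighted graph and for every $f\in\mathbb R^V$,*
$$\mathbb E\|\hat f-f\|^2\le C(\ln n)^3\inf_{q>0}\big\{B_q(f)+\sigma^2D(q)\big\}.$$

Laplacian smoothing on the whole graph has risk $\|f-S_qf\|^2+\sigma^2D(q)$. Its standard bound is $\mathcal E(f)/q+\sigma^2D(q)$, up to constants [12]. Since $B_q(f)\le\mathcal E(f)/q$, the list attains this bound at the best $q$, up to the logarithmic factor.

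For instance, take the $d$-dimensional grid, whose $D(q)$ has the same order as that of the torus. Let $\sigma=1$ and $\mathcal E(f)\le n^{1-2/d}$. Up to logarithms, Theorem 8 gives risk per node $n^{-2/(d+2)}$ for $d\le4$, which is the minimax rate [26]. For $d\ge5$ it gives $n^{-4/(3d)}$. The total variation analysis of depth-first orders [21] gives $n^{-2/(3d)}$ on this class.

## 6 Robustness to Jumps and Label Perturbation

The spectral bound and the cutsize bound can be combined edge by edge.

**Theorem 9.** *For every weighted graph, $f,h\in\mathbb R^V$ and $a,q>0$,*
$$
\mathbb E\min_g\big\{\|f-g\|^2+a\,\Phi_T(g)\big\}\le2\|f-h\|^2+C(\ln n)^2\Bigg(aD(q)+\sum_{e=(u,v)}w_e\min\Big\{\frac{(h(u)-h(v))^2}q,\ ar_e\Big\}\Bigg).
$$

By Lemma 6, the left side controls both algorithms, with $a=1/\rho$ and $a=\sigma^2$ respectively. On the right, each edge pays the smaller of its weighted energy and its probability of lying in the tree, suitably scaled. Perturbed labels are charged through $\|f-h\|^2$.

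With binary $h$ and $q\to0$, we recover the robust cutsize of [7], up to logarithms. For positive $q$, the bound also rewards smoothness and cuts made of light edges. Neither algorithm needs to know where the jumps are.

## 7 Conclusions and Open Questions

A single random spanning tree represents the frequencies below $q$ with about $D(q)$ cuts, on every weighted graph. On vertex-transitive graphs this count is sharp.

Our bounds concern signals fixed before the tree is drawn. They do not improve the mistake bound of [7] when every node is predicted in adversarial order. We do not know whether the logarithms in Theorem 5 can be removed, or whether one partition of the tree can serve all smooth signals at once. It would also be useful to find the analogue of $D(q)$ for minimum spanning trees with random weights, since minimum spanning trees were the best single trees in the experiments of [7].

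## Appendix A

We begin with three lemmas that hold on any connected weighted graph. The first is the maximal inequality of [19].

**Lemma 10.** $\ \mathbb E_V\max_{s\le t}\big(f(Y_s)-f(Y_0)\big)^2\le13\,t\,\mathcal E(f)$.

*Proof.* The martingale $M_s=f(Y_s)-f(Y_0)+\int_0^sLf(Y_r)\,dr$ satisfies $\mathbb E_VM_t^2=2t\,\mathcal E(f)$. Let $\hat M$ be the same martingale for the walk reversed at time $t$, which has the same law. Except at jump times,
$$2\big(f(Y_s)-f(Y_0)\big)=M_s-\hat M_t+\hat M_{t-s}.$$
By Doob's inequality, the supremum of the absolute value of the right side has $L^2$ norm at most $5\sqrt{2t\,\mathcal E(f)}$. ∎

For the next two lemmas, fix a nonempty set $U$ and a rate $p>0$. Fix also a nonzero function $\nu\ge0$ with
$$\nu(v)\ge(K_{V\setminus U}^2)_{vv}\qquad\text{for all }v\notin U.\tag{3}$$
Let $\gamma_x$ be the loop erasure of a walk $\tilde Y$ from $x$, stopped at $U$. Let $Y$ be an independent walk, and let $\zeta$ be an independent exponential time of rate $p$.

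**Lemma 11.** *Let $\Omega\subseteq V\setminus U$, and put $b(\Omega)=\sum_{v\in\Omega}\mathbb P_v(Y\text{ leaves }\Omega\text{ before }\zeta)$. Then*
$$\sum_x\nu(x)\sum_{v\in\Omega}\mathbb P_v\big(Y\text{ visits }\gamma_x\cap\Omega\text{ before }U\big)\ge\frac{|\Omega|-6b(\Omega)}{64}.$$

*Proof.* We may assume that $\Omega$ is nonempty. Write $K=K_\Omega$, $b=b(\Omega)$ and $\kappa(z)=\sum_vK(v,z)\le1$. Then $b=\sum_z(1-\kappa(z))$. By (3), $\sum_{z'}K(z,z')^2\le\nu(z)$.

Give $(\tilde Y,Y)$ the measure $\mathbb M=\sum_{x,v\in\Omega}\nu(x)\,\mathbb P_x\otimes\mathbb P_v$. For each walk, take the minimum of its exit time from $\Omega$ and its own clock of rate $p$. Call these times $\tilde\alpha$ and $\alpha$, and set
$$N=\frac{p^2}{\nu(\tilde Y_0)}\int_0^{\tilde\alpha}\!\!\int_0^{\alpha}\mathbf 1\big\{\tilde Y_s=Y_t,\ \nu(\tilde Y_s)\le\nu(\tilde Y_0)\big\}\,dt\,ds.$$

Since $K$ is symmetric, the pairs $(x,z)$ with $\nu(z)\le\nu(x)$ carry at least half of its total mass $|\Omega|-b$. Hence (1) gives
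$$\mathbb M[N]=\sum_{x,z:\ \nu(z)\le\nu(x)}K(x,z)\kappa(z)\ge\frac{|\Omega|-b}2-\sum_z\kappa(z)\big(1-\kappa(z)\big)\ge\frac{|\Omega|-3b}2.$$
Formula (1) also gives $\sum_v\mathbb E_v[\Lambda(z)\Lambda(z')]\le2K(z,z')$, and therefore
$$\mathbb M[N^2]\le\sum_x\frac4{\nu(x)}\sum_{z:\ \nu(z)\le\nu(x)}K(x,z)\sum_{z'}K(z,z')^2\le4|\Omega|.$$

We now apply the exchange argument of [18]. For a pair $(s,t)$ counted by $N$, let $\eta_0,\eta_1,\dots$ be the loop erasure of $\tilde Y$ up to time $s$. This path lies in $\Omega$ and ends at $\tilde Y_s=Y_t$. Let $i$ be the least index such that $\tilde Y$ visits $\eta_i$ between time $s$ and its arrival in $U$. Define $j$ in the same way for $Y$, from time $t$.

Given the two pasts and the clocks, $i$ and $j$ are independent and identically distributed. Thus $j\le i$ with probability at least $1/2$. The nodes $\eta_0,\dots,\eta_i$ are never erased. So when $j\le i$, the walk $Y$ visits $\eta_j\in\gamma_x\cap\Omega$ before $U$.

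Let $N'\le N$ count only the pairs with $j\le i$. Then $\mathbb M[N']\ge\mathbb M[N]/2$, and Cauchy–Schwarz gives
$$\mathbb M(N'>0)\ge\frac{(|\Omega|-3b)_+^2}{64|\Omega|}\ge\frac{|\Omega|-6b}{64}.\qquad∎$$

Let $h_U(v)=\mathbb E_v\tau_U$, so that $h_U=0$ on $U$ and $Lh_U=1$ elsewhere. Let $\psi(s)=s^2\theta(s)$, where $\theta$ is positive, nondecreasing, continuous and piecewise smooth. Put
$$\Xi(U)=\sum_v\psi(h_U(v)),\qquad|\nu|=\sum_v\nu(v),\qquad c_0=10^{-4}.$$

**Lemma 12.** *Suppose that $\phi=\sqrt{\psi(h_U)}$ satisfies $\mathcal E(\phi)\le c_0\,p\,\Xi(U)$. If $x$ is drawn from $\nu/|\nu|$, then*
$$\mathbb E\,\Xi(U\cup\gamma_x)\le\Big(1-\frac1{256|\nu|}\Big)\Xi(U).$$

*Proof.* Write $h=h_U$, $\bar h=h_{U\cup\gamma_x}\le h$, $\Xi=\Xi(U)$ and $\Omega_s=\{h>s\}$. Since $\psi(s)/s$ increases from $0$,
$$\psi(h(v))-\psi(\bar h(v))\ge\big(h(v)-\bar h(v)\big)\int_0^{h(v)}\big(\psi(s)/s\big)'\,ds.$$
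Given $\gamma_x$, the strong Markov property shows that, for every $s\ge0$,
$$h(v)-\bar h(v)\ge s\,\mathbb P_v\big(Y\text{ visits }\gamma_x\cap\Omega_s\text{ before }U\big).$$
Moreover, $s(\psi(s)/s)'\ge\psi'(s)/2$. Summing over $v$ and applying Lemma 11 gives
$$\Xi-\mathbb E\,\Xi(U\cup\gamma_x)\ge\frac1{128|\nu|}\int_0^\infty\psi'(s)\big(|\Omega_s|-6b(\Omega_s)\big)\,ds.$$
Here $\int\psi'(s)|\Omega_s|\,ds=\Xi$. By Cauchy–Schwarz and Lemma 10,
$$\int_0^\infty\psi'(s)\,b(\Omega_s)\,ds=\mathbb E_V\Big[\phi(Y_0)^2-\min_{r\le\zeta}\phi(Y_r)^2\Big]\le2\sqrt{\Xi}\,\sqrt{13\,\mathcal E(\phi)/p}\le\frac\Xi{12}.\qquad∎$$

### Proof of Theorem 2

Run Wilson's algorithm on $G^q$, rooted at $o$. Begin with $k$ independent nodes of law $\nu_q/D(q)$. Let $U_j$ be the node set of the tree after $j$ branches. Put $h_j=h_{U_j}$ and $\xi_j=q^2\|h_j\|^2/n$.

Suppose that $\xi_j>0$. The energy of $h_j$ in $G^q$ is
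$$\sum_vh_j(v)\le\sqrt n\,\|h_j\|=q\|h_j\|^2/\sqrt{\xi_j}.$$
So the hypothesis of Lemma 12 holds in $G^q$, with $\psi(s)=s^2$ and $p=q/(c_0\sqrt{\xi_j})$.

As $o\in U_j$, the kernel in (3) is entrywise at most $p((p+q)I+L)^{-1}$. The square of this matrix has diagonal at most $(p/q)^2\nu_q$. We may therefore take $\nu=(p/q)^2\nu_q$ on $V$ and $\nu(o)=0$. The normalized law $\nu/|\nu|$ is $\nu_q/D(q)$ for every $p$. With $c_1=c_0^2/256$, Lemma 12 gives
$$\mathbb E[\xi_{j+1}\mid U_j]\le\xi_j-c_1\xi_j^2/D(q).$$
This also holds when $\xi_j=0$. By Jensen's inequality, $1/\mathbb E\xi_{j+1}\ge1/\mathbb E\xi_j+c_1/D(q)$. Hence $\mathbb E\xi_k\le D(q)/(c_1k)$.

Mark the components of $F$ that contain one of the $k$ sampled nodes. A node $v$ is unmarked only if its tree path to $U_k$ ends at $o$. Since the walk jumps to $o$ at rate $q$, this has conditional probability $qh_k(v)$. The expected number of unmarked nodes is thus at most $n\sqrt{D(q)/(c_1k)}$.

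Now couple $F\subseteq T$. Grow the marked components along $T$ into at most $k$ connected classes that cover $V$. On each class, let $g$ be the average of $f$ over its marked component. Then $\Phi_T(g)<k$, and $g=\Pi_Ff$ on marked nodes. Each unmarked node contributes error at most $4$. The theorem follows from (2). ∎

### Proof of Theorem 4

For $n<100$, take $X=V$. Otherwise write $D=D(q)$ and $\nu=\nu_q$, and set
$$t_0=\frac4{c_0q},\qquad t_1=t_0\ln n,\qquad t=1248\,t_1\ln n.$$
Condition (3) holds with $p=q$ for every $U$.

Let $X$ consist of the set $X_0$ chosen below and $\lceil2560\,D\ln n\rceil$ independent samples from $\nu/D$. The samples are independent of the tree and the walks. We show that the average of $\delta_v$ over $X$ is at most $3n^{-4}$. Some fixed $X$ then satisfies the theorem.

**Step 1: the initial set.** Let $r\le4D$ be the number of eigenvalues that are at most $q$. In the $n\times r$ matrix of their eigenvectors, choose a set $X_0$ of $r$ rows with the largest absolute determinant. By Cramer's rule, every row is a combination of these rows with coefficients in $[-1,1]$. So every vector $u$ in the span of these eigenvectors satisfies $\|u\|\le n\,\|u|_{X_0}\|$.

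Suppose that $h$ vanishes on $X_0$. Write $h=u+u'$, with $u$ in the span and $u'$ orthogonal to it. Then $\|u\|\le n\|u'\|$, and so $\|h\|^2\le2n^2\mathcal E(h)/q$. Since $\mathcal E(h_U)\le\sqrt n\,\|h_U\|$, we obtain
$$\|h_U\|\le2n^{5/2}/q\qquad\text{for all }U\supseteq X_0.\tag{4}$$

**Step 2: $T_X$ is hit quickly.** Let $\varphi(s)=s\min\{e^{s/t_0},n\}$, $\psi=\varphi^2$ and $\Gamma(a)=\int_0^a\varphi'(s)^2\,ds$. Cauchy–Schwarz gives $(\varphi(a)-\varphi(b))^2\le(a-b)(\Gamma(a)-\Gamma(b))$. Summing over edges,
$$\mathcal E(\varphi(h_U))\le\langle\Gamma(h_U),Lh_U\rangle=\sum_v\Gamma(h_U(v)).$$

The derivative $\varphi'(s)$ equals $(1+s/t_0)e^{s/t_0}$ below $t_1$, and equals $n$ above $t_1$. For $a\le t_0$, this gives $\Gamma(a)\le13t_0$. For $a\ge t_0$, the two ranges contribute at most $2\psi(a)/t_0$ and $\psi(a)/t_0$. Thus
$$\mathcal E(\varphi(h_U))\le3\,\Xi(U)/t_0+13nt_0.$$
The right side is at most $c_0q\,\Xi(U)$ whenever $\Xi(U)\ge13nt_0^2$.

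Build $T_X$ by Wilson's algorithm, processing $X_0$ first. At that point $\Xi\le n^7t_0^2$, by (4). Afterwards $\Xi$ never increases, and Lemma 12 applies to each sample as long as $\Xi\ge13nt_0^2$. Hence
$$\mathbb E\big[\Xi(T_X)\,\mathbf 1\{\Xi(T_X)\ge13nt_0^2\}\big]\le n^{-10}\cdot n^7t_0^2.$$
A single node with mean hitting time above $t_1$ would force $\Xi\ge n^2t_0^2$. So, with probability at least $1-n^{-4}$,
$$\max_vh_{T_X}(v)\le t_1.\tag{5}$$

**Step 3: no segment is essential.** A *segment* is a component of $T_X$ after the landmarks are removed. Let $\pi(v)$ be the node of $T_X$ nearest to $v$ in $T$. For a segment $Q$, put
$$\mu(Q)=\sum_v\nu(v)\,\mathbb P_v(Y\text{ first hits }T_X\text{ in }Q),$$
where $Y$ is an independent walk. By Wilson's algorithm, $\mu(Q)=\mathbb E\big[\nu(\pi^{-1}Q)\mid X,T_X\big]$.

The set $\pi^{-1}Q$ is the part of $T$ lying between two edges, and it contains no sample. The tree has at most $n^2$ parts of this form. Let $\mathcal B$ be the event that one of them has $\nu$-mass at least $1/32$ and contains no sample. Then $\mathbb P(\mathcal B)\le n^2\cdot n^{-80}$, and
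$$\mu(Q)\le1/32+n\,\mathbb P(\mathcal B\mid X,T_X).$$
By Markov's inequality, with probability at least $1-n^{-4}$,
$$\mu(Q)\le1/16\quad\text{for every segment }Q.\tag{6}$$

Assume (5) and (6). Let $Q$ be a segment or the empty set, and put $U=T_X\setminus Q$. We claim that, if $U\ne V$, the least eigenvalue $\lambda$ of $L_{V\setminus U}$ exceeds $1/(208t_1)$.

Suppose not. Let $\phi$ be a unit eigenvector for $\lambda$, extended by zero to $U$. Since $\lambda\le q$, condition (3) gives $\nu\ge\phi^2/4$. Start a walk from the distribution $\phi^2$.

* By (5), it avoids $T_X$ up to time $4t_1$ with probability at most $1/4$.
* Since $\phi$ vanishes on $U$, Lemma 10 shows that it hits $U$ by time $4t_1$ with probability at most $52t_1\lambda\le1/4$.

The walk therefore first hits $T_X$ in $Q$ with probability at least $1/2$. This gives $\mu(Q)\ge1/8$, a contradiction.

The claim implies that $\mathbb P_v(\tau_U>t)\le\sqrt n\,e^{-t/(208t_1)}\le n^{-5}$ for every $v$. There are at most $n$ choices of $Q$. Adding the failure probabilities of (5) and (6), we find that a walk independent of $(T,X)$ satisfies
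$$\mathbb P_v\big(\text{for some }Q,\text{ the walk avoids }T_X\setminus Q\text{ up to time }t\big)\le3n^{-4}.\tag{7}$$

**Step 4: shifting time.** Now let $T$ be the first-entrance tree of a walk $Y$ from $v$. Let $T'$ be the first-entrance tree of $(Y_{t+s})_{s\ge0}$. The law of a first-entrance tree does not depend on its starting node. So $T'$ is a random spanning tree independent of the walk up to time $t$.

Let $R$ be the set of nodes visited by time $t$. It spans a subtree of $T$. Every node outside $R$ has the same entrance edge in $T$ and in $T'$. Hence each component of $T\setminus R$ is also a subtree of $T'$.

Suppose that $R$ contains no landmark of $T$. Then $X\cap R=\emptyset$. Moreover, $X$ meets at most two components of $T\setminus R$, because three nodes of $X$ in distinct components would have their branch point in $R$.

If $X$ meets one component, then $T'_X$ lies in that component and avoids $R$. If $X$ meets two, then $T'_X$ lies in their union together with the path of $T'$ joining them. The interior nodes of that path are outside $X$ and have degree two in $T'_X$, so they lie in one segment.

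In both cases, $R$ avoids $T'_X\setminus Q$ for some $Q$ that is empty or a segment of $T'_X$. Applying (7) to $T'$ completes the proof. ∎

### Proof of Theorem 5

Let $h=S_qf$, and take $X$ and $t$ from Theorem 4. Given $T$, sample for each $v$ a walk from $v$ conditioned to have first-entrance tree $T$. Unconditionally, each of these is an ordinary walk. Let $R_v$ be its range up to time $t$, and put
$$\omega(v)=\max_{u\in R_v}|h(u)-h(v)|.$$
With probability at most $1/n$, some $R_v$ contains no landmark. In that case set $g=h$.

Otherwise, set $g=h$ on the landmarks. Consider a segment between landmarks $a$ and $b$. Let $c$ be its first node, starting from $a$, with $|h(c)-h(a)|>|h(c)-h(b)|$. Set $g=h(a)$ before $c$, or throughout the segment if there is no such node. Set $g=h(b)$ from $c$ onwards. Extend $g$ to all nodes by $g(v)=g(\pi(v))$. This function is constant on fewer than $2|X|$ connected pieces. Hence $\mathbb E\,\Phi_T(g)\le2|X|+1$.

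We check that $|h(v)-g(v)|\le3\omega(v)$. The subtree $R_v$ contains $v$ and a landmark, so it contains $z=\pi(v)$. If $z$ is a landmark, the bound holds. Otherwise $z$ lies in a segment, and $R_v$ contains the path from $z$ to $a$ or the path from $z$ to $b$. If $R_v$ contains the landmark whose value is assigned to $z$, the error is at most $\omega(v)$. Two cases remain.

* The node $z$ is assigned $h(a)$, and $b\in R_v$. Then $|h(z)-h(a)|\le|h(z)-h(b)|\le2\omega(v)$.
* The node $z$ is assigned $h(b)$, and $a\in R_v$. Then $c\in R_v$, and $|h(c)-h(b)|\le|h(c)-h(a)|\le2\omega(v)$.

In each case the triangle inequality gives the bound.

By Lemma 10, $\mathbb E\|h-g\|^2\le117\,t\,\mathcal E(h)$. Therefore
$$\mathbb E\|f-g\|^2\le2\|f-h\|^2+234\,t\,\mathcal E(h)\le C(\ln n)^2B_q(f).\qquad∎$$

### Proof of Lemma 6

A depth-first traversal crosses each edge twice. So $g$ changes value at most $2\Phi_T(g)$ times along the list [13].

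For the nearest neighbor rule, let $y'$ be the sign of $g$, with zero counted as positive. It differs from $y$ on $\delta\le\|y-g\|^2$ nodes. Position $i$ copies position $j$ with probability at most $\rho(1-\rho)^{|i-j|}$. An error at $i$ has one of four causes.

* We have $y_i\ne y'_i$. This accounts for at most $\delta$ errors.
* We have $y_j\ne y'_j$. Each position is copied at most twice in expectation, which gives at most $2\delta$ errors.
* We have $y'_i\ne y'_j$. Each change along the list contributes at most $\sum_{a\ge1}2a\rho(1-\rho)^a\le2/\rho$ errors.
* No label is revealed. This contributes at most $n(1-\rho)^n\le1/\rho$ errors.

For Haar thresholding, let $\beta_i$ be the coefficients of $f$. The oracle inequality of [8, Theorem 1] bounds the risk by
$$(2\ln n+1)\Big(\sigma^2+\sum_i\min\{\beta_i^2,\sigma^2\}\Big).$$
Each change along the list affects at most $\lceil\log_2n\rceil$ nonconstant Haar functions. So $g$ has at most $1+2\lceil\log_2n\rceil\Phi_T(g)$ nonzero coefficients. Bound the corresponding terms of the sum by $\sigma^2$. The other terms total at most $\|f-g\|^2$. ∎

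### Proofs of Theorems 7 and 8

Combining Lemma 6 with Theorem 2, at $k=\lceil D(q)^{1/3}m^{2/3}\rceil$, gives the first bound of Theorem 7. Combining Lemma 6 with Theorem 5 gives the second bound and Theorem 8. ∎

### Proof of Theorem 9

Let $J$ be the set of edges on which the minimum equals $ar_e$. Put $s=\sum_{e\in J}w_er_e=\mathbb E|T\cap J|$.

Multiply the weights on $J$ by $\eta\in(0,1)$, and use primes for the resulting graph. By monotonicity we can couple $T\setminus J\subseteq T'$. Hence $\Phi_T(g)\le\Phi_{T'}(g)+|T\cap J|$ for every $g$.

Let $L_J$ be the Laplacian of the edges in $J$, with their original weights. The positive semidefinite matrix $(L^+)^{1/2}L_J(L^+)^{1/2}$ has trace $s$, so at most $2s$ of its eigenvalues exceed $1/2$. Thus $\mathcal E'\ge\mathcal E/2$ on a subspace of codimension $c\le2s$. The Courant–Fischer theorem gives $\lambda'_{i+c}\ge\lambda_i/2$, and therefore
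$$D'(q)\le2s+4D(q).$$

Apply Theorem 5 to $h$ on the new graph, using $B'_q(h)\le\mathcal E'(h)/q$. Since $\|f-g\|^2\le2\|f-h\|^2+2\|h-g\|^2$, the left side of Theorem 9 is at most
$$2\|f-h\|^2+C(\ln n)^2\big(\mathcal E'(h)/q+as+aD(q)\big).$$
As $\eta\to0$, $\mathcal E'(h)$ tends to the energy of $h$ on the edges outside $J$. This proves the theorem. ∎
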